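\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{The Price of Security for Staking Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A proof-of-stake blockchain pays agents with private costs to run staking pools, while an unknown set of agents with a bounded share of the stake is malicious. The designer may draw the pool owners at random and assign their voting weights. The malicious set is fixed before the draw. For independent regular costs, small but otherwise arbitrary stakes, and small $\delta$, we determine the least expected reward with which any truthful mechanism keeps the probability of disruption at most $\delta$, up to an arbitrarily small change in the malicious share. If costs are identically distributed and all stakes are $o(1/\log(1/\delta))$, this reward is asymptotically $\log(1/\delta)/C$, where $C$ solves one explicit equation. It can then be attained without knowing the cost distribution. Our design selects expensive agents less often and gives them larger pools. Mechanisms that never give a larger pool to a more expensive owner can be costlier by an arbitrarily large factor.
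\end{abstract}

\section{Introduction}

A blockchain would like its transactions to be validated by those who can do so cheaply. However, an agent who wants to disrupt the blockchain is willing to validate for nothing. A rule that directs stake to cheap validators may therefore direct it to the attacker.

\citet{GMS} model this conflict. Honest agents have private costs of running a staking pool, and malicious agents always run one. They compare two regimes. If the designer fixes how returns are shared, pools do not improve security over a system without pools. If owners compete in returns, malicious agents take over. Their underlying question remains open: how much security can a given reward buy, and which design buys it?

We answer this question for blockchains with many small stakeholders and a small admissible probability of failure. Agents report their costs. The designer then draws a set of pool owners, assigns a voting weight to each pool, and makes payments. The blockchain is disrupted if malicious owners hold a share $\theta$ of the weight, for instance one third. We require that no set of agents with a stake share of at most $m<\theta$, fixed before the draw, achieves this with probability above $\delta$. Costs are independent and have nondecreasing virtual costs, and agents make no side payments.

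Our first result determines the least expected reward over all truthful mechanisms. It is given by an explicit optimization problem with a single constraint (Theorem~\ref{main}). The upper and lower bounds differ only in that $m$ is replaced by $m+\eps$ and by $m-\eps$. They hold once $\delta$ and the largest stake are below a constant depending on $\theta$ and $\eps$, uniformly in everything else. With equal costs, the same theorem determines the smallest expected size of a secure committee.

Second, suppose that costs are identically distributed and all stakes are $o(1/\log(1/\delta))$. Then the least reward is $(1+o(1))\log(1/\delta)/C$, where
\[
\E\bigl[D^{-1}\bigl(C\varphi(c)\bigr)\bigr]=m .
\]
Here $\varphi$ is the virtual cost and $D(z)$, for $z\le\theta$, is the relative entropy of a coin with bias $\theta$ with respect to one with bias $z$ (Theorem~\ref{capacity}). We call $C$ the \emph{security capacity}. A strategyproof mechanism attains it without knowing the cost distribution (Theorem~\ref{universal}).

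Third, the design reverses the outcome of return competition. An agent who asks for little is selected often, but receives a small pool. An agent who asks for much is selected rarely, but receives a large pool. The reversal is necessary: with equal stakes and $m$ close to $\theta$, there are cost distributions for which every mechanism without it is costlier by as large a factor as one likes (Theorem~\ref{necessity}). In contrast, a threshold rule like that of \citet{GMS} is optimal for symmetric agents when $\delta=0$.

Section~\ref{lit} reviews the literature and Section~\ref{model} presents the model. Section~\ref{analysis} proves the general bounds, and Section~\ref{design} derives the capacity. Section~\ref{competition} returns to the two regimes above. Section~\ref{extensions} contains extensions, and Section~\ref{conclusion} concludes.

\section{Related Literature}\label{lit}

\textit{Staking Pools:} \citet{Brunjes} design reward schemes that lead to a desired number of pools. From \citet{GMS} we take the combination of private costs, malicious agents and a tolerance $\theta$. They leave unequal stakes open, and they remark that an unusually generous offer should raise suspicion. Our weights turn this remark into a design rule. Our designer has more instruments than theirs, since it can ration pools by lottery and set their weights.

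\textit{Committee Selection:} Sampling validators in proportion to stake is standard \citep{Algorand}. \citet{GKR} improve the trade-off between size and security by assigning seats to large stakeholders with low variance. \citet{SYH} show that weights which are not proportional to stake bring further gains, and \citet{SY} obtain gains for less concentrated stakes. \citet{Zinovyev} studies deterministic committees. The objective in these papers is committee size, and there are no private costs. Even for that objective, we are not aware of earlier matching bounds over all lotteries and all weights in the generality of Theorem~\ref{main}.

\textit{Procurement on Blockchains:} \citet{BNW} procure a proof from strategic and Byzantine provers and show that the optimal loss is logarithmic in the penalty for failure. Their costs are identical and public, and one delivery suffices. \citet{GNR} design truthful auctions that spread work over several suppliers by penalizing concentration. In our model, the spread follows from the security requirement.

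\textit{Methods:} We handle incentives as in \citet{Myerson}. Preserving truthfulness by rounding with prescribed marginals follows \citet{LS}, and learning prices from a sample of bidders follows \citet{GHKSW}. In the truthful surveys of \citet{RS}, expensive respondents are also sampled rarely and weighted heavily, there in order to obtain an unbiased estimate of low variance. Log-odds voting weights go back to \citet{NP}. Likelihood-ratio martingales and changes of measure are classical tools of sequential testing \citep{Wald}. Our use of the word capacity follows the capacity per unit cost of \citet{Verdu}.

\section{Model}\label{model}

\subsection{The General Set-up}

The set of agents is $N=\{1,\dots,n\}$. Agent $i$ has a public stake $s_i>0$, with $\sum_i s_i=1$ and $\bar s=\max_i s_i$. For a vector $v$ and $A\subseteq N$, we write $v(A)=\sum_{i\in A}v_i$.

Running a pool costs agent $i$ a private amount $c_i\in[0,T]$, where $T<\infty$. Costs are independent. The distribution $F_i$ of $c_i$ has a density $f_i$ that is positive and continuous on $(0,T]$. We assume that $F_i$ is \emph{regular}, that is, the virtual cost
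\[
\varphi_i(c)=c+F_i(c)/f_i(c),\qquad \varphi_i(0)=0,
\]
is nondecreasing. This holds whenever $F_i$ is concave.

A \emph{pool structure} consists of a set $S\subseteq N$ of owners and weights $w_i\ge0$ that vanish outside $S$. Pool $i$ votes with the share $w_i/w(S)$ of all stake. Fix $0<m<\theta\le 1/2$. A set $A$ of malicious agents \emph{disrupts} the structure if $w(A)\ge\theta w(S)$. In particular, a structure with $w(S)=0$ is always disrupted.

\begin{definition}[Security]
A lottery over pool structures is $(m,\delta)$-secure if every $A\subseteq N$ with $s(A)\le m$ disrupts its outcome with probability at most $\delta$. Its marginals are $x_i=\Pr(i\in S)$.
\end{definition}

Unless stated otherwise, $0<\delta<1$ and $L=\log(1/\delta)$. Logarithms are natural.

\subsection{Staking Pool Formation Game}

The game has three stages.
\begin{itemize}
\item[] Stage 1: Each agent reports a cost $b_i\in[0,T]$. Silence counts as the report $T$.
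\item[] Stage 2: The designer draws a pool structure from a lottery that depends on $b$.
\item[] Stage 3: Owners run their pools, and agent $i$ receives an expected payment $p_i(b)$.
\end{itemize}
An honest agent obtains $p_i(b)-c_ix_i(b)$. Payments are measured in excess of any return that is paid on all stake alike, so delegators do not care which pool votes for them. Side payments are excluded.

A mechanism is \emph{truthful} if truthful reporting is a Bayesian equilibrium with nonnegative interim payoffs. By the revelation principle, this covers the equilibria of other games with voluntary participation as well. It is \emph{strategyproof} if truthful reporting is optimal and gives a nonnegative payoff whatever the others report. It is \emph{secure} if its lottery is $(m,\delta)$-secure for every $b$. Thus, the malicious set may depend on all costs and its members may report anything, but it cannot depend on the draw in Stage~2.

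\subsection{Objectives}

Let $R^*(m,\delta)$ be the infimum of the expected reward $\E\sum_ip_i(c)$ over truthful secure mechanisms. For prices $\psi\in[0,\infty)^n$, define
\[
K(m,\delta,\psi)=\min\{\E\,\psi(S):\text{ the lottery is $(m,\delta)$-secure}\}.
\]
The set $X$ of marginal vectors of secure lotteries is a polytope, since there are only finitely many combinations of a set of owners and a family of disrupting sets. It is nonempty, since $S=N$ with $w=s$ is never disrupted. Hence the minimum exists.

With $\psi=c$, the number $K$ is the least expected operating cost, which is the welfare objective. With $\psi_i=1$, it is the least expected number of pools. For the reward, the relevant prices are $\varphi(c)=(\varphi_i(c_i))_i$.

\begin{lemma}\label{myerson}
For every nonempty compact $X'\subseteq X$, some strategyproof secure mechanism has expected reward $\E\min_{x\in X'}\varphi(c)\cdot x$. Moreover, $R^*(m,\delta)=\E K(m,\delta,\varphi(c))$.
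\end{lemma}

\begin{proof}
We use the procurement form of the results of \citet{Myerson}. In a truthful mechanism, the interim payment of $i$ is nonincreasing in $c_i$, and $\E p_i\ge\E[\varphi_ix_i]$. Conversely, if $x_i(b)$ is nonincreasing in $b_i$, then the payments
\[
p_i(b)=b_ix_i(b)+\int_{b_i}^Tx_i(u,b_{-i})\,du
\]
are strategyproof and give equality. The inequality shows $R^*\ge\E K$.

Let $x(b)$ be the lexicographically first minimizer of $\varphi(b)\cdot x$ on $X'$. If $b$ and $b'$ differ only in coordinate $i$, adding the two optimality inequalities gives
\[
(\varphi_i(b_i')-\varphi_i(b_i))\,(x_i(b')-x_i(b))\le0 .
\]
If the two virtual costs agree, then $x(b')=x(b)$. So $x_i$ is nonincreasing in $b_i$, which proves the first claim. Taking $X'=X$ completes the proof.
\end{proof}

\section{Security Analysis}\label{analysis}

\subsection{The Main Result}

Let $d(q\|a)=q\log\frac qa+(1-q)\log\frac{1-q}{1-a}$, $D(z)=d(\theta\|z)$ and $\logit z=\log\frac z{1-z}$. For $x\in[0,1]$ and $t\ge0$, put
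\begin{equation}\label{hdef}
h(x,t)=\inf_{z,a\in(0,1)}\Bigl\{x\bigl[d(\theta\|a)+t\theta\bigr]+(1-x)\bigl[d(z\|a)+tz\bigr]\Bigr\}.
\end{equation}
To interpret this, consider an agent who is selected with probability $x$ and is malicious with probability $a$. A disruption occurs when, by chance, such agents are malicious with frequency $\theta$ among the owners and with some frequency $z$ among the others. The relative entropies measure how unlikely this is, and $t$ prices the stake that the attacker uses.

\begin{definition}[Certified Marginals]
A vector $x\in[0,1]^n$ is $m$-certified if, for some multiplier $\mu>0$,
\[
\sum_i h(x_i,\mu s_i)\ge L+\mu m .
\]
We write $V(m,\delta,\psi)$ for the infimum of $\psi\cdot x$ over all $m$-certified $x$.
\end{definition}

For each fixed $\mu$, this is a separable convex program with one constraint besides the bounds on $x$.

\begin{theorem}\label{main}
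For every $\theta\in(0,1/2]$ and $\eps>0$ there is $\eta>0$ with the following property. For every $n$, all stakes with $\bar s\le\eta$, all $0<\delta\le\eta$, all $m\in(\eps,\theta-\eps)$ and all $\psi\ge0$,
\[
V(m-\eps,\delta,\psi)\le K(m,\delta,\psi)\le V(m+\eps,\delta,\psi).
\]
Consequently, for independent regular costs,
\[
\E V(m-\eps,\delta,\varphi(c))\le R^*(m,\delta)\le\E V(m+\eps,\delta,\varphi(c)).
\]
\end{theorem}

The theorem follows from Lemma~\ref{myerson} and Propositions~\ref{upper} and~\ref{lower} below. We first collect the properties of $h$. Let $g(z,t)=\log(1+z(e^t-1))$, and note that $zt\le g(z,t)\le z(e^t-1)$.

\begin{lemma}\label{hlemma}
\begin{enumerate}
\item[(a)] The function $h$ is upper semicontinuous, concave in $x$, and concave in $t$. It satisfies $0\le h(x,t)\le h(1,t)=\theta t$, and $h((1-\gamma)x,t)\ge h(x,t)-\gamma\theta t$ for $\gamma\in[0,1]$.
\item[(b)] $h(x,t)=\inf_{z\in(0,1)}\{g(z,t)+xD(z)\}$. In particular, $h(0,t)=0$.
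\item[(c)] For $x,t>0$, this infimum is attained at a unique point $z=z(x,t)<\theta$, which increases with $x$. The number $a=ze^{t-g(z,t)}$ satisfies $a=x\theta+(1-x)z$, and
\[
xD(z)^2\le2\theta t+2\theta^2t^2 .
\]
\item[(d)] An $(m+\eps)$-certified vector is $m$-certified with a multiplier of at most $L/\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The expression in \eqref{hdef} is nonnegative, continuous, affine in $x$, and affine in $t$. It equals $\theta t$ at $z=a=\theta$, and it is at least $\theta t$ when $x=1$. By concavity, $h((1-\gamma)x,t)\ge(1-\gamma)h(x,t)$.

(b) For fixed $a$, the function $d(z\|a)+tz$ is minimized when $\logit z=\logit a-t$. This relation is a bijection of $(0,1)$. With $g=g(z,t)$, it reads
\begin{equation}\label{tilt}
a=ze^{t-g},\qquad 1-a=(1-z)e^{-g}.
\end{equation}
It gives $d(z\|a)+tz=g$ and $D(a)+\theta t=D(z)+g$. Substituting into \eqref{hdef} proves the claim.

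(c) The function $g+xD$ tends to infinity at both ends of $(0,1)$. Its derivative with respect to $\logit z$ is $(a-z)-x(\theta-z)$. Since $a>z$, every stationary point satisfies $z<\theta$ and $a=x\theta+(1-x)z\le\theta$. On the interval where $a\le\theta\le1/2$, the derivative of $a-z$ with respect to $\logit z$ is $a(1-a)-z(1-z)>0$. Thus $(a-z)/(\theta-z)$ is strictly increasing there, which gives uniqueness and monotonicity.

Jensen's inequality gives $D(a)\le\log\bigl(1+\frac{(\theta-a)^2}{a(1-a)}\bigr)$. Since $\log(1+u)\le\sqrt u$ and $\frac{\theta-a}{1-a}\le\theta$, we obtain $D(a)^2\le\theta(\theta-a)/a$. Moreover,
\[
x(\theta-a)\le x(\theta-z)=a-z\le a(1-e^{-t})\le at .
\]
Hence $xD(a)^2\le\theta t$. The claimed bound follows from $D(z)\le D(a)+\theta t$.

(d) The function $H(\mu)=\sum_ih(x_i,\mu s_i)$ is concave with $H(0)=0$, so $H(\mu)/\mu$ is nonincreasing. If the given multiplier exceeds $\mu'=L/\eps$, then $H(\mu')\ge\mu'(m+\eps)=L+\mu'm$. Otherwise we keep it.
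\end{proof}

\subsection{Constructing a Secure Lottery}

For $Y\in\{0,1\}$, let $B_q(Y)=q^Y(1-q)^{1-Y}$. Define the weight function $W(z)=\logit\theta-\logit z$. We will use the identity
\begin{equation}\label{lr}
\log\frac{B_\theta(Y)}{B_z(Y)}=D(z)+W(z)(Y-\theta).
\end{equation}

\begin{proposition}\label{upper}
Let $0<\eps\le1/4$ and $1/L+\bar s\le\eps^3/8$. Every $(m+\eps)$-certified vector $x$ is the marginal vector of an $(m,\delta)$-secure lottery.
\end{proposition}

\begin{proof}
Let $\mu$ be the multiplier. Since $h(x,t)\le\theta t$, we have $\mu\ge2L\ge8$. Put $t_i=\mu s_i$ and $y_i=(1-\eps)x_i$. Agents with $x_i=0$ are never selected and are left out of the sums and products below. For the others, let $z_i=z(y_i,t_i)$, $g_i=g(z_i,t_i)$ and $a_i=y_i\theta+(1-y_i)z_i$.

In a \emph{trial}, each agent joins $S$ independently with probability $y_i$ and, if selected, gets the weight $w_i=W(z_i)>0$. The trial is \emph{accepted} if
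\[
U(S):=\sum_ig_i+\sum_{i\in S}D(z_i)\ \ge\ L+\mu m+\mu\eps/4 .
\]
By Lemma~\ref{hlemma},
\[
\E U=\sum_ih(y_i,t_i)\ge L+\mu m+\mu\eps/2,\qquad
\operatorname{Var}U\le\sum_iy_iD(z_i)^2\le\mu+\mu^2\bar s/2 .
\]
By Chebyshev's inequality, a trial is rejected with probability at most $8(1/L+\bar s)/\eps^2\le\eps$. We repeat trials until one is accepted.

Fix $A$ with $s(A)\le m$, and let $Y_i$ indicate that $i\in A$. For one trial, consider
\[
Z=\prod_{i\in S}\frac{B_\theta(Y_i)}{B_{a_i}(Y_i)}\prod_{i\notin S}\frac{B_{z_i}(Y_i)}{B_{a_i}(Y_i)} .
\]
Since $y_iB_\theta+(1-y_i)B_{z_i}=B_{a_i}$, we have $\E Z=1$. By \eqref{tilt}, $B_{z_i}(Y_i)/B_{a_i}(Y_i)=e^{g_i-t_iY_i}$. Together with \eqref{lr}, this yields
\[
\log Z=U(S)-\mu\sum_is_iY_i+\sum_{i\in S}w_i(Y_i-\theta).
\]
If the trial is accepted and $A$ disrupts it, then $\log Z\ge L+\mu\eps/4$. By Markov's inequality, $A$ disrupts the accepted trial with probability at most
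\[
\frac{\delta e^{-\mu\eps/4}}{1-\eps}\le\frac{\delta e^{-2\eps}}{1-\eps}\le\delta .
\]

The accepted trial has marginals $x_i'\le y_i/(1-\eps)=x_i$. Finally, add each unselected agent $i$ with probability $(x_i-x_i')/(1-x_i')$ and weight zero. This does not affect disruption, and the marginals become exactly $x$.
\end{proof}

This gives an explicit mechanism when $m+2\eps<\theta$. Apply Lemma~\ref{myerson} to the compact set of vectors that are $(m+\eps)$-certified with a multiplier in $[2L,L/\eps]$. By Lemma~\ref{hlemma}(d), its expected reward is at most $\E V(m+2\eps,\delta,\varphi(c))$.

Consider two agents with equal stakes in this mechanism. The one with the higher virtual cost has a weakly smaller $x_i$, since otherwise exchanging the two coordinates would lower the objective. By Lemma~\ref{hlemma}(c), this agent has a weakly \emph{larger} weight when drawn in a trial.

\subsection{No Lottery Is Cheaper}

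An arbitrary lottery may mix sets of owners of very different kinds, and different sets call for different attacks. The main step of the next proof shows that a bounded number of attacks suffices for all of them.

\begin{proposition}\label{lower}
Let $m\in(\eps,\theta-\eps)$, and let $\bar s$ and $\delta$ be sufficiently small in terms of $\theta$ and $\eps$. Then every $(m,\delta)$-secure lottery satisfies $\E\psi(S)\ge V(m-\eps,\delta,\psi)$ for all $\psi\ge0$.
\end{proposition}

\begin{proof}
Suppose not, and assume $L\ge1$. Put
\[
\gamma=1/\lceil8/\eps\rceil,\qquad m_1=m-\eps+\gamma,\qquad m_2=m-\eps/2,
\]
so that $m_2-m_1\ge3\eps/8$. Choose $R>0$ with $\E\psi(S)<(1-\gamma)R<V(m-\eps,\delta,\psi)$. Call $S$ \emph{affordable} if $\psi(S)\le R$. By Markov's inequality, the lottery draws an affordable set with probability at least $\gamma$.

\medskip\noindent\textit{Step 1: One attack for each multiplier.}
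If $\psi\cdot x\le R$, then $(1-\gamma)x$ is not $(m-\eps)$-certified. By Lemma~\ref{hlemma}(a),
\begin{equation}\label{notcert}
\sum_ih(x_i,\mu s_i)\le L+\mu m_1\qquad\text{for all }\mu>0 .
\end{equation}
For $\pi=(z,a)\in(0,1)^{2n}$, define
\[
I_S(\pi)=\sum_{i\in S}d(\theta\|a_i)+\sum_{i\notin S}d(z_i\|a_i),\qquad
M_S(\pi)=\theta s(S)+\sum_{i\notin S}s_iz_i .
\]
The function $I_S$ is nonnegative and convex, and $M_S$ is affine with values in $[0,1]$.

By \eqref{hdef}, the left side of \eqref{notcert} is the infimum over $\pi$ of a continuous function that is affine in $x$ and convex in $\pi$. At the indicator vector of $S$, this function equals $I_S+\mu M_S$. The set $\{x\in[0,1]^n:\psi\cdot x\le R\}$ is compact and convex, so the minimax theorem of \citet{Sion} allows us to exchange the supremum over $x$ and the infimum over $\pi$. Thus, for each $\mu>0$ there is $\pi$ such that
\begin{equation}\label{dual}
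I_S(\pi)+\mu M_S(\pi)\le L+1+\mu m_1\qquad\text{for all affordable }S .
\end{equation}

\medskip\noindent\textit{Step 2: A bounded list of attacks.}
Let $J=\lceil6/(\eps\gamma)\rceil$ and $\mu_j=(1+j\gamma)L$ for $j=0,\dots,J$. Choose $\pi^j$ satisfying \eqref{dual} with $\mu=\mu_j$. For $\pi^0$ we take all coordinates equal to $\theta$, which is allowed because then $I_S=0$ and $M_S=\theta$. For every affordable $S$,
\[
M_S(\pi^0)>m_2,\qquad M_S(\pi^J)\le m_1+\frac{L+1}{\mu_J}\le m_1+\frac\eps3<m_2 .
\]
Divide each segment $[\pi^{j-1},\pi^j]$ into $1/\gamma$ equal parts. This gives a list of $J_0=J/\gamma+1$ points, and $J_0$ depends only on $\eps$. Between consecutive points, $M_S$ changes by at most $\gamma$. So for each affordable $S$, some listed point $\pi\in[\pi^{j-1},\pi^j]$ has $m_2\le M_S(\pi)\le m_2+\gamma$.

Since $\mu_j-\mu_{j-1}=\gamma L$, inequality \eqref{dual} shows that
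\[
I_S\le L+1+\gamma L+\mu_j(m_1-M_S)
\]
holds at both ends of this segment. By convexity, it holds at $\pi$. As $\mu_j\ge L$ and $\gamma\le\eps/8$, we obtain $I_S(\pi)\le L+1-\eps L/4$.

Now replace every listed point $\pi$ by $(1-\gamma)\pi+\gamma\pi^0$. This does not increase $I_S$, raises $M_S$ by at most $\gamma$, and moves all coordinates into $[\gamma\theta,1-\gamma\theta]$. By the pigeonhole principle, there is a single point $\pi=(z,a)$ in the new list such that, with probability at least $\gamma/J_0$, the set drawn by the lottery satisfies
\begin{equation}\label{good}
I_S(\pi)\le L+1-\eps L/4,\qquad M_S(\pi)\le m-\eps/4 .
\end{equation}

\medskip\noindent\textit{Step 3: The attack succeeds too often.}
Let $P$ be the law of a set $A$ that contains each $i$ independently with probability $a_i$. Fix a structure $(S,w)$ satisfying \eqref{good}. Let $Q$ be the corresponding law with probability $\theta$ for $i\in S$ and $z_i$ for $i\notin S$. Put $\kappa=\theta/14$. We make three observations.

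First, $Q(A\text{ disrupts})\ge\kappa$. This is clear if $w=0$. Otherwise, let $\Delta=w(A)-\theta w(S)$ and $v=\theta(1-\theta)$. Under $Q$ we have $\E\Delta=0$ and $\E\Delta^4\le(3+1/v)(\E\Delta^2)^2$. The inequalities of H\"older and Cauchy--Schwarz give
\[
\frac{(\E\Delta^2)^{3/2}}{(\E\Delta^4)^{1/2}}\le\E|\Delta|=2\E\Delta_+\le2\sqrt{\E\Delta^2\cdot Q(\Delta>0)} .
\]
Hence $Q(\Delta>0)\ge1/(12+4/v)\ge v/7\ge\kappa$.

Second, $s(A)$ has mean $M_S(\pi)$ and variance at most $\bar s/4$ under $Q$. So $Q(s(A)>m)\le4\bar s/\eps^2$.

Third, $\Lambda=\log(Q(A)/P(A))$ has mean $I_S(\pi)$ under $Q$. On $[\gamma\theta,1-\gamma\theta]$, the function $\logit$ has Lipschitz constant at most $2/(\gamma\theta)$. By Pinsker's inequality $d(q\|a)\ge2(q-a)^2$, a coordinate with probabilities $q$ and $a$ contributes the variance
\[
q(1-q)(\logit q-\logit a)^2\le\frac{d(q\|a)}{2\gamma^2\theta^2}.
\]
Thus $\operatorname{Var}\Lambda\le L/(\gamma\theta)^2$, and $Q(\Lambda>I_S(\pi)+\eps L/8)\le64/(\gamma^2\theta^2\eps^2L)$.

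For small $\bar s$ and $\delta$, the last two probabilities are each at most $\kappa/3$. Therefore
\[
P\bigl(s(A)\le m\text{ and $A$ disrupts }(S,w)\bigr)\ge\frac\kappa3e^{-I_S(\pi)-\eps L/8}\ge\frac{\kappa}{3e}\,e^{\eps L/8}\,\delta .
\]
Draw $A$ from $P$, independently of the lottery. By security, the probability that $s(A)\le m$ and $A$ disrupts is at most $\delta$. We have shown that it is at least $\frac{\gamma\kappa}{3eJ_0}e^{\eps L/8}\delta$. This is a contradiction once $L$ is large in terms of $\theta$ and $\eps$.
\end{proof}

\section{Optimal Reward Design}\label{design}

We call a sequence of blockchains \emph{diffuse} if $\theta$, $m$ and $T$ are fixed, $\delta\to0$, and $L\bar s\to0$. Limits in this section are taken along such a sequence.

\subsection{The Security Capacity}

Let $\alpha:[0,\infty)\to(0,\theta]$ be the inverse of $D$ on $(0,\theta]$. It is continuous and strictly decreasing. For $0<z<\theta$, put
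\[
\nu(z)=\frac{z(1-z)}{\theta-z}=-\frac1{D'(z)},
\]
which is increasing in $z$. Given positive prices $\psi$, let $C_\psi$ solve $\sum_is_i\alpha(C_\psi\psi_i)=m$, and set $z_i=\alpha(C_\psi\psi_i)$. One can read $z_i$ as the suspicion attached to agent $i$. It is highest for the cheapest agents.

The \emph{sequential lottery} draws agents independently, with replacement, with probabilities proportional to $s_i\nu(z_i)$. Each draw of $i$ adds $W(z_i)$ to the weight of pool $i$. The lottery stops as soon as the prices of the draws add up to at least $L/C_\psi$.

\begin{proposition}\label{sequential}
For all stakes, all $\delta\in(0,1)$ and all positive prices, the sequential lottery is $(m,\delta)$-secure. Hence $K(m,\delta,\psi)\le L/C_\psi+\max_i\psi_i$.
\end{proposition}

\begin{proof}
Fix $A$ with $s(A)\le m$ and indicators $Y_i$. To a draw of $i$, attach the factor
\[
\frac{B_\theta(Y_i)}{B_{z_i}(Y_i)}=1+\frac{Y_i-z_i}{\nu(z_i)} .
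\]
Its expectation is $1+(s(A)-m)/\sum_js_j\nu(z_j)\le1$. The running product of these factors is thus a nonnegative supermartingale. The number of draws is bounded, so the final product has expectation at most one. By \eqref{lr} and $D(z_i)=C_\psi\psi_i$, its logarithm is at least $L+w(A)-\theta w(S)$. Markov's inequality gives security, and the stopping rule gives the bound on $K$.
\end{proof}

The next lemma specializes the lower bound to diffuse sequences.

\begin{lemma}\label{diffuse}
Fix $m'\in(0,m)$. Sufficiently far along a diffuse sequence, every $(m,\delta)$-secure lottery satisfies $\E\sum_{i\in S}D(z_i)\ge L$ for all $z\in(0,\theta]^n$ with $s\cdot z\le m'$.
\end{lemma}

\begin{proof}
Let $\psi_i=D(z_i)$. Choose $\eps>0$ with $m+\eps<\theta$ and $(1+\eps)m'\le m-2\eps$. By Theorem~\ref{main}, it suffices to show that $\psi\cdot x\ge L$ for every $(m-\eps)$-certified $x$. Such an $x$ is $(m-2\eps)$-certified with some $\mu\le L/\eps$. Since $L\bar s\to0$, we eventually have $g(z_i,\mu s_i)\le(1+\eps)\mu s_iz_i$ for all $i$. Lemma~\ref{hlemma}(b) then gives
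\[
L+\mu(m-2\eps)\le\sum_ih(x_i,\mu s_i)\le(1+\eps)\mu m'+\psi\cdot x. \qedhere
\]
\end{proof}

\begin{theorem}\label{capacity}
Let all costs have the same regular distribution $F$, with virtual cost $\varphi$. Let $C$ be the unique solution of
\[
\int_0^T\alpha\bigl(C\varphi(c)\bigr)\,dF(c)=m .
\]
Along every diffuse sequence, $R^*(m,\delta)=(1+o(1))\log(1/\delta)/C$.
\end{theorem}

\begin{proof}
The integral decreases continuously and strictly from $\theta$ to $0$ as $C$ increases, so $C$ is well defined. For fixed $C'$, the sum $\sum_is_i\alpha(C'\varphi(c_i))$ has variance at most $\bar s$. It therefore converges in probability to $\int\alpha(C'\varphi)\,dF$.

If $C'>C$, this limit is below $m$. Lemma~\ref{diffuse} with $z_i=\alpha(C'\varphi(c_i))$ gives $K(m,\delta,\varphi(c))\ge L/C'$ with probability tending to one.

If $C'<C$, the limit is above $m$, so $C_{\varphi(c)}\ge C'$ with probability tending to one. Also, $C_{\varphi(c)}\ge D(m)/\varphi(T)$ almost surely. By Proposition~\ref{sequential}, $\limsup\E K/L\le1/C'$. Lemma~\ref{myerson} and $C'\to C$ complete the proof.
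\end{proof}

Thus, to first order in the exponent, a reward $R$ buys the disruption probability $e^{-CR}$ and no better. In the diffuse regime, the distribution of stakes does not affect $C$.

\subsection{Unknown Cost Distribution}

So far, security has held for all reports, but the reward was evaluated at truthful reports from a known distribution. We now remove the need to know $F$, and we bound what false reports can cost.

\begin{theorem}\label{universal}
Sufficiently far along every diffuse sequence, there are strategyproof secure mechanisms that depend only on $\theta,m,T,\delta$ and the stakes, with the following properties.
\begin{enumerate}
\item[(i)] For every fixed regular $F$, if costs are drawn independently from $F$, the expected reward is $(1+o(1))L/C$, with $C$ as in Theorem~\ref{capacity}.
\item[(ii)] Uniformly over all report profiles, the expected reward is at most $(1+o(1))TL/D(m)$.
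\end{enumerate}
\end{theorem}

\begin{proof}
For $y\ge0$, let $\xi(y)=\inf_z\{z+yD(z)\}$. This function is nondecreasing, with values in $[0,\theta]$. The convexity of $D$, Lemma~\ref{hlemma}(b) and $g(z,t)\ge zt$ give
\begin{equation}\label{xi}
\xi(\nu(z))=z+\nu(z)D(z),\qquad h(ty,t)\ge t\,\xi(y)\quad\text{for }ty\le1 .
\end{equation}
A \emph{menu} consists of a number $\tau>0$ and a nonincreasing function $y:[0,T]\to[0,\infty)$. The function $P_y(b)=by(b)+\int_b^Ty$ is nonincreasing, with values in $[0,Ty(0)]$.

\medskip\noindent\textit{The mechanism.}
Put $L'=\log(4/\delta)$ and $r=\lceil L'/\eps^6\rceil$. Let $\eps\to0$ so slowly that $1/L'+\bar s\le\eps^3/8$ and $r\bar s\le\eps/2$. Sample $r$ agents independently in proportion to stake. They are neither selected nor paid. Let $\hat G$ be the empirical distribution of their reports, and let $G$ be the stake-weighted distribution of all reports. Call a menu \emph{admissible} if
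\[
\tau\le1/\eps,\qquad y(0)\le1/\eps,\qquad\tau\Bigl(\int\xi(y)\,d\hat G-m-2\eps\Bigr)\ge1 .
\]
By \eqref{xi}, the constant menu $y=\nu(m)$ with any fixed $\tau>1/(\nu(m)D(m))$ is eventually admissible for every $\hat G$. Let $\Gamma$ be the infimum of $\tau\int P_y\,d\hat G$ over admissible menus, and choose an admissible menu within $\eps$ of it. An unsampled agent $i$ is selected with probability $x_i=\tau L's_iy(b_i)\le r\bar s\le1$ and is paid $\tau L's_iP_y(b_i)$ in expectation.

Call the sample \emph{good} if $\sup|\hat G-G|\le\eps^3$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart}, it fails to be good with probability at most $2e^{-2r\eps^6}\le\delta/2$. For a good sample, the integrals of a monotone function under $\hat G$ and $G$ differ by at most $\eps^3$ times the length of its range. With $\mu=\tau L'$, \eqref{xi} then gives
\[
\sum_ih(x_i,\mu s_i)\ge\mu\Bigl(\int\xi(y)\,d\hat G-\eps^3-r\bar s\Bigr)\ge L'+\mu(m+\eps).
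\]
In this case, we use the $(m,\delta/4)$-secure lottery with marginals $x$ from Proposition~\ref{upper}. Otherwise we use any lottery with marginals $x$.

The mechanism is therefore secure. It is strategyproof because the sample does not depend on the reports, and the menu offered to an unsampled agent does not depend on that agent's report.

\medskip\noindent\textit{The reward.}
For a good sample, the reward is at most $L'(\Gamma+\eps+T\eps)$. For any sample, it is at most $L'T/\eps^2$, and $\delta/\eps^2\to0$ because $L'\ge8/\eps^3$. So the expected reward is at most $L'(\E\Gamma+o(1))$. The constant menus show that $\Gamma\le T/D(m)+o(1)$ uniformly, which proves (ii).

For (i), let $z(c)=\alpha(C\varphi(c))$ and $y_u(c)=\min\{u,\nu(z(c))\}$, where $\nu(\theta)=\infty$. Put $\Phi=\int\varphi\,\nu(z)\,dF>0$. By Fubini's theorem, \eqref{xi} and monotone convergence, as $u\to\infty$,
\[
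\int P_{y_u}\,dF=\int\varphi y_u\,dF\to\Phi,\qquad\int\xi(y_u)\,dF\to m+C\Phi .
\]
In particular, $\Phi$ is finite. Hence, for any $\Gamma_0>1/C$, some fixed menu $(\tau,y_u)$ satisfies
\[
\tau\Bigl(\int\xi(y_u)\,dF-m\Bigr)>1,\qquad\tau\int P_{y_u}\,dF<\Gamma_0 .
\]
Since $\bar s\to0$ and the sample is good with probability tending to one, both integrals under $\hat G$ converge in probability to those under $F$. So $\Gamma\le\Gamma_0$ with probability tending to one. As $\Gamma$ is bounded, $\limsup\E\Gamma\le1/C$. Theorem~\ref{capacity} gives the matching lower bound.
\end{proof}

\subsection{Uniform Cost Distribution}

Let costs be uniform on $[0,1]$, so that $\varphi(c)=2c$. With $z_0=\alpha(2C)$, the substitution $2Cc=D(z)$ turns the equation for the capacity into
\[
C=\frac{D(z_0)}2,\qquad m=\frac{\theta-z_0-(1-\theta)\log\frac{1-z_0}{1-\theta}}{D(z_0)} .
\]
For $\theta=1/3$ and $z_0=0.1$, we get $m\approx0.165$ and $C\approx0.101$. Table~\ref{tab} describes the sequential lottery in the limit. An agent with cost $0.013$ is drawn about sixteen times as often as one with the same stake and cost $1$, but with about a tenth of the weight.

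\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Cost $c$ & Suspicion $z$ & Relative frequency $\nu(z)$ & Weight $W(z)$\\
\hline\hline
0.013 & 0.30 & 6.30 & 0.15\\
0.086 & 0.25 & 2.25 & 0.41\\
0.242 & 0.20 & 1.20 & 0.69\\
0.518 & 0.15 & 0.70 & 1.04\\
1 & 0.10 & 0.39 & 1.50\\
\hline
\end{tabular}
\caption{Selection and weights for uniform costs, $\theta=1/3$ and $m\approx0.165$.}\label{tab}
\end{table}

\section{Return Fixing and Return Competition}\label{competition}

In this section, stakes are equal and all costs have the same regular distribution $F$.

\subsection{Threshold Rules}

Under return fixing in \citet{GMS}, all agents below a cost threshold run pools of equal size. A rule of this form is optimal if no risk at all is tolerated.

\begin{proposition}\label{zero}
Let $\delta=0$ and $n_0=\bigl\lfloor\lfloor mn\rfloor/\theta\bigr\rfloor+1<n$. It is optimal to give equal pools to the $n_0$ agents with the lowest reports and to pay each of them the next lowest report. As $n\to\infty$,
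\[
R^*(m,0)/n\to\rho_0:=(m/\theta)\,F^{-1}(m/\theta).
\]
\end{proposition}

\begin{proof}
If $|S|<n_0$, the $\lfloor mn\rfloor$ agents with the largest weights disrupt the structure. Any $n_0$ equal pools are secure. So $K$ is the sum of the $n_0$ smallest prices, and the stated auction attains the value in Lemma~\ref{myerson}, whose proof also covers $\delta=0$. The limit follows from the convergence of sample quantiles.
\end{proof}

Now suppose that the reward per agent is a fixed $\rho\in(0,\rho_0)$. A threshold $c^*$ is affordable only if $c^*F(c^*)\le\rho$, so the limiting share of owners is below $m/\theta$. With probability tending to one, some set of stake at most $m$ then disrupts the blockchain. In contrast, the upper bound in the proof of Theorem~\ref{capacity} uses only $\bar s\to0$ and $L\to\infty$. It shows that the same expected reward achieves a disruption probability of at most $e^{-(C\rho-o(1))n}$.

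\subsection{Expensive Owners Need Larger Pools}

Part of this gain comes from the lottery alone, so we now isolate the role of the weights. A mechanism \emph{favors low reports} if, in every structure it produces, $i,j\in S$ and $b_i<b_j$ imply $w_i\ge w_j$. This includes equal pools, with or without a lottery, and any rule under which more generous owners attract more stake. Let $R^{\rm low}$ be the infimum of the expected reward over truthful secure mechanisms of this kind.

\begin{theorem}\label{necessity}
Let stakes be equal and costs be drawn independently from a regular $F$. With the inner limit taken along any diffuse sequence,
\[
\liminf_{m\uparrow\theta}\ \liminf\frac{R^{\rm low}}{R^*}\ \ge\ \frac{T}{\bigl(\E\sqrt{\varphi(c)}\bigr)^2}>1 .
\]
For $F(c)=c^\beta$ on $[0,1]$, the bound equals $1+\frac1{4\beta(1+\beta)}$, which is unbounded as $\beta\to0$.
\end{theorem}

\begin{proof}
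Fix $p<T$ with $q:=F(p)>\theta$, and let $m>\theta q$. Take $0<\omega<1-\theta q/m$. Take $m'<m$ so close to $m$ that $\zeta:=(1-\omega)m'/q-\theta>0$. Let $N_p=\{i:c_i>p\}$. With probability tending to one, $(m'/q)\,s(N\setminus N_p)\le(m+m')/2$. Fix such a cost profile, and consider the lottery of a mechanism that favors low reports.

Let $\mathcal B$ be the event that $w(N_p)\le\omega w(S)$. Put each agent outside $N_p$ into $A$ independently with probability $m'/q$. Then $s(A)\le m$ with probability $1-o(1)$, uniformly over these profiles. For a structure in $\mathcal B$ with $w(S)>0$, the share $w(A)/w(S)$ has mean at least $\theta+\zeta$. Since it is at most one, it reaches $\theta$ with probability at least $\zeta$. Hence $\delta\ge\Pr(\mathcal B)(\zeta-o(1))$, and $\Pr(\mathcal B)\to0$.

Conditioned on the complement of $\mathcal B$, the lottery is eventually $(m,2\delta)$-secure. By Lemma~\ref{diffuse} with $z_i=m'$, its expected number of owners is at least $(L-\log2)/D(m')$. The owners in $N_p$ have the smallest weights, so outside $\mathcal B$,
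\[
\frac{|S\cap N_p|}{|S|}\ge\frac{w(N_p)}{w(S)}>\omega .
\]
Averaging over profiles gives $\E|S\cap N_p|\ge(1-o(1))\,\omega L/D(m')$.

Interim payments are nonincreasing and cover interim costs. Thus
\[
\E p_i\ge\E[p_i\mid c_i>p]\ge\frac{p\,\Pr(i\in S\cap N_p)}{1-q}.
\]
Summing over $i$, letting $m'\uparrow m$ and $\omega\uparrow1-\theta q/m$, and using Theorem~\ref{capacity}, we obtain
\begin{equation}\label{ratio}
\liminf\frac{R^{\rm low}}{R^*}\ge p\cdot\frac{1-\theta q/m}{1-q}\cdot\frac{C}{D(m)} .
\end{equation}

Now let $m\uparrow\theta$, so that $C\to0$ and the middle factor tends to one. With $v=\theta(1-\theta)$, we have $D(z)\sim(\theta-z)^2/(2v)$ as $z\uparrow\theta$. Pinsker's inequality gives $\theta-\alpha(y)\le\sqrt{y/2}$. By dominated convergence,
\[
\frac{\theta-m}{\sqrt C}=\E\,\frac{\theta-\alpha(C\varphi)}{\sqrt C}\to\sqrt{2v}\;\E\sqrt\varphi .
\]
So $D(m)/C\to(\E\sqrt\varphi)^2$. Letting $p\uparrow T$ in the limit of \eqref{ratio} proves the bound. It exceeds one by Jensen's inequality, since $\E\varphi=T$ and $\varphi$ is not constant. For $F(c)=c^\beta$, we have $\varphi(c)=(1+1/\beta)c$ and $\E\sqrt c=2\beta/(1+2\beta)$, which gives the stated value.
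\end{proof}

\section{Extensions}\label{extensions}

\subsection{Other Consensus Rules}

One might hope to do better with a rule other than weighted voting. Let $\theta=1/k$ for an integer $k\ge2$. A \emph{general structure} consists of a set $S$ of owners and a family of tolerated subsets of $S$, no $k$ of which cover $S$, with repetitions allowed. A set $A$ disrupts it if $A\cap S$ is not tolerated. Weighted voting is a special case. For $k=3$, the covering condition is necessary for error-free Byzantine agreement among the owners without a cryptographic set-up \citep{FM}.

\begin{proposition}
For $\theta=1/k$, Theorems~\ref{main} and~\ref{capacity} remain true if the designer may use general structures.
\end{proposition}

\begin{proof}
Lemma~\ref{myerson} and the upper bounds are unaffected. The proof of Proposition~\ref{lower} uses weights only to show that $Q(A\text{ disrupts})\ge\kappa$. Color the members of $S$ independently and uniformly with $k$ colors. Each color class has the law of $A\cap S$ under $Q$, and at least one class is not tolerated. Hence $Q(A\text{ disrupts})\ge1/k\ge\kappa$.
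\end{proof}

\subsection{Committee Size and Large Stakes}

With $\psi_i=1$, Theorem~\ref{main} gives the least expected size of a secure committee, up to the change of $m$ by $\eps$, for all stakes with $\bar s\le\eta$. Along diffuse sequences, this size is $(1+o(1))L/D(m)$ by Proposition~\ref{sequential} and Lemma~\ref{diffuse}, and sampling in proportion to stake attains it. An asymptotic improvement by a constant factor is therefore possible only if $L\bar s$ does not vanish.

Some bound on $\bar s$ is needed in Theorem~\ref{main}. Take three equal stakes, unit prices, $\theta=1/2$ and $m=0.35$. Any structure with at most two owners is disrupted by a single agent, so $K\ge3-9\delta$. However, $h(x,t)\ge x\theta t$ implies $V(m+\eps,\delta,\psi)\le2.1+6\eps$ for $\eps<0.15$.

\section{Conclusion}\label{conclusion}

We determined what security costs when small stakeholders have private costs of running pools and the malicious set is fixed before the owners are drawn. In the diffuse regime with identically distributed costs, the answer is a single number, the security capacity. The design that attains it separates two things that a market for delegation ties together: a low price raises the chance of running a pool, but it lowers the pool's voting weight.

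Three cases remain open. The first is an attacker who can corrupt some owners after the draw. The second is a selected owner who can secretly hand the pool to another agent in return for a payment. The third is the optimal design when a few agents hold a constant share of the stake, where Proposition~\ref{sequential} gives only an upper bound.

\end{document}
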